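# On multilevel skew-Hermitian splitting iteration methods for singular saddle-point problems with high-contrast viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Yang and Wu proposed singular Schur complement approximations for skew-Hermitian splitting iterations and tested them on the marker-and-cell (MAC) Stokes problem. We study this problem on a square or a cube with variable viscosity of contrast $\chi$. The viscosity is constant on blocks of three cells per direction and averaged arithmetically, with no restriction on its pattern. Harmonic averaging, on blocks of two cells per direction, is also allowed if checkerboard contacts are excluded. We show that the skew-Hermitian part is the sum of a matrix with $O(N/s)$ nonzero entries and a matrix of relative norm $O(s)$, for every $s$ and uniformly in the viscosity. This gives a randomized method that reaches accuracy $\varepsilon$ for $N$ unknowns in $N^{1+o(1)}\log^{O(1)}(\chi/\varepsilon)$ arithmetic operations. The bound holds for the Laplacian form of the viscous term, also with divergence-free convection at local cell Péclet number at most two. For the stress form in three dimensions, in the harmonic case and without convection, we obtain the exponent $4/3+o(1)$.

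*MSC:* 65F08; 65F10; 65N22

*Keywords:* singular saddle-point problems; skew-Hermitian splitting; semi-convergence; variable viscosity; multilevel method

## 1. Introduction

We are concerned with the singular and consistent linear system
$$
\mathcal Ax\equiv\begin{pmatrix}M&E\\-E^T&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=g \tag{1.1}
$$
of order $N$ that the MAC scheme produces for
$$
-\nabla\cdot(\nu\nabla\mathbf u)+(\mathbf w\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0,
$$
in a cavity with prescribed wall velocity. The viscosity $\nu$ varies in space. We call this the *Laplacian form*. In the *stress form*, $\nabla\mathbf u$ is replaced by $\nabla\mathbf u+\nabla\mathbf u^T$ in the viscous term. The two forms are not equivalent when $\nu$ varies.

Krukier, Krukier and Ren [1] introduced the generalized skew-Hermitian triangular splitting (GSTS) iteration for saddle-point systems with a strong skew-Hermitian part. Dou, Yang and Wu [2] extended it to singular systems. They approximated the Schur complement by a singular matrix $E^TP^{-1}E$ with the same null space, and they examined several constant viscosities numerically. Their best results use $P=M$. With cheaper approximations, the iteration counts of the stationary method depend on $\nu$.

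For variable viscosity, Olshanskii and Reusken [3] proved estimates uniform in the jump across a fixed interface. Effective preconditioners for more complicated viscosities are developed in [4,5]. For constant viscosity, robustness with respect to the domain is studied in [6,7].

Nested dissection [8] applies to every viscosity. It costs $O(N^{3/2})$ operations in two dimensions and $O(N^2)$ in three. Matrix multiplication with exponent $\omega$ lowers these exponents to $\omega/2$ and $2\omega/3$. We know of no better bound for (1.1) that is uniform in the pattern of $\nu$ and polylogarithmic in its contrast. Scalar graph Laplacians can be solved in nearly linear time [9–11], but slightly more general block systems are as hard as arbitrary sparse systems [12].

Let $\chi=\max\nu/\min\nu$. Section 2.1 defines two classes of viscosities that are constant on small blocks of cells. Class (A) uses arithmetic averaging and permits every pattern. Class (H) uses harmonic averaging and excludes checkerboard contacts. We prove that relative error $\varepsilon$ can be reached, with high probability, in the following numbers of arithmetic operations.

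* **Laplacian form:** $N^{1+o(1)}\log^{O(1)}(\chi/\varepsilon)$. This holds in two and three dimensions, for both classes, and with a discretely divergence-free wind of local cell Péclet number at most two (Theorem 4.4).
* **Stress form:** $N^{4/3+o(1)}\log^{O(1)}(\chi/\varepsilon)$. This holds in three dimensions, for class (H), and without wind (Theorem 5.3).

The outer iteration is an iterated penalty method [13] whose penalty is a singular matrix of the type proposed in [2].

**Method 1.1.** Let $P$ be the diagonal of the viscous matrix in Laplacian form, and put
$$
B=\tfrac14E^TP^{-1}E,\qquad \mathcal B=\begin{pmatrix}M&E\\-E^T&B\end{pmatrix}.
$$
Starting from $x^{(0)}$, compute $x^{(k+1)}=x^{(k)}+\mathcal B^\dagger(g-\mathcal Ax^{(k)})$.

The difficulty is to apply $\mathcal B^\dagger$. Our main observation is easiest to see in the plane. For a velocity component $u$ that vanishes on the wall,
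$$
\frac{d}{dy}\int u\,\partial_xp\,dx=\int(\partial_yu\,\partial_xp-\partial_xu\,\partial_yp)\,dx .
$$
By this classical Jacobian identity, the line integral has total variation at most $\|\nu^{1/2}\nabla u\|\,\|\nu^{-1/2}\nabla p\|$, whatever $\nu$ is. The velocity–pressure coupling can therefore be moved to every $s$-th grid line, with an error of relative size $O(s)$. Between these lines only scalar problems remain. We thus pay about $s$ iterations for a system that is $s$ times smaller, and this exchange can be repeated.

The recursion follows the multilevel polynomial preconditioning of [9,14]. The device of adding a multiple of the symmetric part to a nonsymmetric matrix is used for directed Laplacians in [15].

Section 2 collects definitions and tools. Section 3 constructs the splitting. Sections 4 and 5 treat the Laplacian form and the stress form, and Section 6 lists what remains open.

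## 2. Basic concepts and lemmas

All matrices are real, and costs count exact arithmetic operations. The letters $C,c$ denote positive constants independent of the grid, the viscosity and the wind. Throughout, $0<\varepsilon<1/2$.

If $X$ has a positive semi-definite symmetric part, we write $\|x\|_X=(x^TXx)^{1/2}$. When that part is definite, an *$\varepsilon$-solve* with $X$ returns, for given $r$, a vector $\tilde x$ with
$$
\|\tilde x-X^{-1}r\|_X\le\varepsilon\|X^{-1}r\|_X .
$$
We write $\tilde X\approx_\delta X$ if $|x^T(\tilde X-X)y|\le\delta\|x\|_X\|y\|_X$ for all $x,y$.

### 2.1. The discrete problems

Let $d\in\{2,3\}$ and divide the cavity $[0,l]^d$ into unit cells. Cells, faces and blocks are closed sets. There is a pressure $p_c$ in each cell and a normal velocity $u_f$ on each interior face. We set $u_f=0$ on the wall and outside the cavity. An *$i$-face* is a face normal to $e_i$, and $u_i$ is the restriction of $u$ to the $i$-faces. The entry $(Ep)_f$ is the pressure difference across $f$.

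The cells are grouped into aligned *blocks* $Q$ of side $b$, with $l=bn$. The vertices of the blocks are called *nodes*. The viscosity equals $\nu_Q$ in the cells of $Q$, and it is scaled so that $1\le\nu_Q\le\chi$. At a point $x$, the value $\nu(x)$ is a mean over the cells of the cavity that contain $x$. We consider two classes.

* **(A)** $b=3$, the mean is arithmetic, and the numbers $\nu_Q$ are arbitrary.
* **(H)** $b=2$ and the mean is harmonic. For every interior node $v$ and every $t$, the blocks $Q\ni v$ with $\nu_Q\ge t$ are connected through common sides.

The condition in (H) is the quasi-monotonicity of [16], imposed only on the $2^d$ blocks around each node.

Two $i$-faces form a *pair* if their centers differ by some $e_j$. The *weight* $\nu_{ff'}$ of the pair is the value of $\nu$ at the midpoint of the two centers. The difference of the two velocities is denoted by $\partial_ju_i$ and is located at that midpoint. The Laplacian form is given by
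$$
u^TLu=\sum_{\{f,f'\}}\nu_{ff'}(u_f-u_{f'})^2,
$$
summed over the pairs with midpoint in the cavity. We put $P=\operatorname{diag}(L)$. Doubling the wall terms, as the ghost-cell rule does, changes only constants below.

A wind is a family of fluxes $w_{ff'}=-w_{f'f}$ on the pairs. We assume
$$
\sum_{f'}w_{ff'}=0\ \text{ for each interior face } f,\qquad |w_{ff'}|\le2\nu_{ff'} . \tag{2.1}
$$
Central differences give $M=L+T$, where $T_{ff'}=w_{ff'}/2$.

For the stress form we take $M=L_\sigma$, where
$$
u^TL_\sigma u=2\sum_i\sum_x\nu(x)(\partial_iu_i)^2+\sum_{i<j}\sum_x\nu(x)(\partial_ju_i+\partial_iu_j)^2 . \tag{2.2}
$$
Here $x$ runs over the corresponding midpoints in the cavity. Note that $L_\sigma\preceq2L\preceq4P$.

### 2.2. Doubly dominant matrices

We call $X$ *doubly dominant* if its off-diagonal entries are nonpositive, its row and column sums are nonnegative, and its symmetric part is positive definite. By (2.1), $L+T$ is doubly dominant. So is $B$ after one pressure unknown is deleted.

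Adding one row and one column, so that all row and column sums vanish, turns $X$ into the Laplacian of a connected Eulerian directed graph. Results on such Laplacians apply to $X$ by setting the added coordinate to zero.

Let $\operatorname{Sc}(X,\Gamma)$ be the Schur complement onto an index set $\Gamma$. It is doubly dominant, and its diagonal entries do not exceed those of $X$. The *harmonic extension* $\hat x$ of a vector $x$ on $\Gamma$ is defined by $X\hat x=0$ off $\Gamma$. It satisfies $\|\hat x\|_X=\|x\|_{\operatorname{Sc}(X,\Gamma)}$.

**Lemma 2.1.** *If $X$ is doubly dominant of order $m$ with diagonal $D$, then*
$$
|x^TXy|\le2(m+1)\|x\|_X\|y\|_X,\qquad \|Xx\|_{D^{-1}}^2\le2\|x\|_X^2 .
$$

*Proof.* Decompose the Eulerian graph into weighted simple cycles. A cycle of unit weight contributes
$$
\sum_a(x_a-x_1)(y_a-y_{a+1})
$$
to $x^TXy$, and $\frac12\sum_a(x_a-x_{a+1})^2$ to $\|x\|_X^2$. The first expression is bounded by $\sum_a|x_a-x_{a+1}|\sum_a|y_a-y_{a+1}|$, and the cycle has at most $m+1$ edges. The Cauchy–Schwarz inequality gives the first estimate.

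The Schur test shows that $W=I-D^{-1/2}XD^{-1/2}$ has norm at most one. Hence $|(I-W)z|^2\le2z^T(I-W)z$, which is the second estimate. ∎

"With high probability" means with failure probability at most $m^{-a}$ for a problem of order $m$, where $a$ is any fixed constant. We use the following published results. Part (a) is from [10,11], and part (b) is the Schur complement sparsification theorem of [11].

**Lemma 2.2.** *Let $X$ be doubly dominant of order $m$, and let $\kappa\ge2$ bound the condition number of its symmetric part. With high probability:*

*(a) An $\varepsilon$-solve with $X$ takes $\operatorname{nnz}(X)\log^{O(1)}(m\kappa/\varepsilon)$ operations.*

*(b) Suppose that, in the principal submatrix on the complement of $\Gamma$, every off-diagonal absolute row and column sum is at most half the diagonal entry. For $0<\delta<1$, a doubly dominant $\tilde S\approx_\delta\operatorname{Sc}(X,\Gamma)$ with $|\Gamma|(\delta^{-1}\log(m\kappa))^{O(1)}$ nonzero entries can be computed in $\operatorname{nnz}(X)(\delta^{-1}\log(m\kappa))^{O(1)}$ operations.*

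We need part (b) without the restriction on the eliminated indices.

**Lemma 2.3.** *For any $\Gamma$ with $|\Gamma|\ge\sqrt m$, the conclusion of Lemma 2.2(b) holds with $\delta=1/4$.*

*Proof.* We first show that approximation survives elimination. Let $\tilde X\approx_\delta X$, and let $\tilde S,S$ be the Schur complements onto $\Gamma$. Extend $x$ harmonically for $X^T$ to $\hat x$. Extend $y$ harmonically for $X$ to $\hat y$, and for $\tilde X$ to $\tilde y$.

The vector $e=\tilde y-\hat y$ vanishes on $\Gamma$, so
$$
\|e\|_X^2=e^T(X-\tilde X)\tilde y\le\delta\|e\|_X\|\tilde y\|_X .
$$
Thus $\|\tilde y\|_X\le\|y\|_S/(1-\delta)$. Since $x^T(\tilde S-S)y=\hat x^T(\tilde X-X)\tilde y$, we obtain $\tilde S\approx_{\delta/(1-\delta)}S$.

Now select each remaining index outside $\Gamma$ independently with probability $1/8$. Discard those that violate the row or column condition within the selected set. By Markov's inequality, a selected index is discarded with probability at most $1/2$. Eliminate the others by Lemma 2.2(b), with $\delta=c/\log^2m$.

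With high probability, $O(\log m)$ rounds remove all indices outside $\Gamma$. By the first part of the proof, the accumulated error is $O(\delta\log m)\le1/4$. ∎

We also need the second-order Richardson iteration with inexact residuals.

**Lemma 2.4.** *Let $G$ be self-adjoint in some inner product, with spectrum in a known interval $[\beta/r^2,\beta]$, where $\beta>0$ and $r\ge2$. Suppose that $G(x_*-x)$ can be evaluated with error at most $cr^{-3}\beta(\|x_*\|+\|x\|)$, with $c$ sufficiently small. Then $O(r\log r)$ evaluations produce $x$ with $\|x-x_*\|\le\|x_*\|/12$.*

*Proof.* Put $\varrho=(r-1)/(r+1)$, start from $x_0=x_{-1}=0$, and iterate
$$
x_{j+1}=x_j+\varrho^2(x_j-x_{j-1})+(1+\varrho)^2\beta^{-1}G(x_*-x_j).
$$
For each eigenvalue of $G$, both characteristic roots have modulus $\varrho$. A perturbation is therefore multiplied by at most $(j+1)\varrho^j$ after $j$ steps. Hence
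$$
\|x_j-x_*\|\le(2j+1)\varrho^j\|x_*\|+Ccr^{-1}\Big(\|x_*\|+\max_{i<j}\|x_i\|\Big).
$$
For small $c$, induction gives $\|x_j\|\le Cr\|x_*\|$. Substituting this bound proves the assertion. ∎

### 2.3. The semi-convergence of Method 1.1

**Lemma 2.5.** *Let $M=L+T$ with (2.1), or let $M=L_\sigma$. Then Method 1.1 converges to the solution of (1.1) that has the same mean pressure as $x^{(0)}$. Each step multiplies the error in $\|\cdot\|_{\mathcal B}$ by at most $2^{-1/2}$.*

*Proof.* The symmetric part of $M$ is positive definite. For $L_\sigma$ this follows by comparison with $\nu\equiv1$, where summation by parts gives $L_\sigma=L+EE^T$.

The matrices $\mathcal A$, $\mathcal B$ and their transposes thus have the constant pressures as their null space. The mean pressure is preserved, and consecutive errors satisfy $\mathcal Be^+=(0,Be_2)$.

The first block row gives $Ee_2^+=-Me_1^+$. By Lemma 2.1, or by $L_\sigma\preceq4P$,
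$$
\|e_2^+\|_B^2=\tfrac14\|Me_1^+\|_{P^{-1}}^2\le\|e_1^+\|_M^2 .
$$
Consequently
$$
2\|e_2^+\|_B^2\le\|e^+\|_{\mathcal B}^2\le\|e_2^+\|_B\|e_2\|_B,
$$
which implies $\|e^+\|_{\mathcal B}^2\le\frac12\|e_2\|_B^2$. ∎

## 3. The splitting of the skew-Hermitian part

### 3.1. The variation of row sums

Let $U$ be a function on the nodes that vanishes on the wall, and let $(p_Q)$ be a function on the blocks. Define
$$
[U]^2=\sum_Q\nu_Q\sum_{v,v'\in Q}|U(v)-U(v')|^2,\qquad
[p]^2=\sum_{Q\sim Q'}\frac{|p_Q-p_{Q'}|^2}{\max(\nu_Q,\nu_{Q'})},
$$
where $Q\sim Q'$ means that the blocks share a side.

Fix a direction $i$. Index the nodes by $(t,y)$, where $t$ is the coordinate in direction $i$ and $y$ collects the others, in units of $b$. Give each block the index of its lowest node. The *row sums* are
$$
\Lambda_y^i(U,p)=\sum_{t=1}^{n-1}U(t,y)\,(p_{t,y}-p_{t-1,y}),\qquad y\in\{0,\dots,n-1\}^{d-1}.
$$
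Fix also a direction $j\ne i$. Let $y(s)$ be obtained from $y$ by rounding $y_j$ down to a multiple of $s$.

**Lemma 3.1.** *For every integer $s\ge1$,*
$$
\sum_y|\Lambda_y^i(U,p)-\Lambda_{y(s)}^i(U,p)|\le Cs\,[U]\,[p].
$$

*Proof.* Let $y'=y+e_j$ be an adjacent row. Summation by parts, with $U(0,y')=U(n,y')=0$, gives
$$
\begin{aligned}
\Lambda^i_{y'}-\Lambda^i_y={}&\sum_{t=1}^{n-1}\big(U(t,y')-U(t,y)\big)(p_{t,y}-p_{t-1,y})\\
&-\sum_{t=0}^{n-1}\big(U(t+1,y')-U(t,y')\big)(p_{t,y'}-p_{t,y}).
\end{aligned}
$$
Each term is a pressure jump between two blocks $Q\sim Q'$, multiplied by a difference of $U$ at two nodes of their common side. These nodes belong to both blocks. Their squared difference therefore occurs in $[U]^2$ with weight at least $\max(\nu_Q,\nu_{Q'})$.

The Cauchy–Schwarz inequality yields $\sum_y|\Lambda^i_{y+e_j}-\Lambda^i_y|\le C[U][p]$. When we telescope from each $y$ to $y(s)$, every difference is used at most $s$ times. ∎

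### 3.2. The reduction from cells to blocks

Let $p_Q$ be the pressure in one fixed cell of $Q$. In class (A), take the central cell. Write $Q(c)$ for the block containing the cell $c$.

**Lemma 3.2.** *Assume (A) or (H). At each interior node $v$, one can choose $U_i(v)$ to be a single velocity unknown so that, with $U_i=0$ on the wall,*
$$
\sum_Q\nu_Q\sum_{v\in Q}\ \sum_{i\text{-faces }f\subset Q}|u_f-U_i(v)|^2\le C\|u\|_L^2 . \tag{3.1}
$$
*There are also weights $\bar\nu_c>0$, equal to $\nu_{Q(c)}$ in class (H), such that*
$$
\sum_c\bar\nu_c|\partial_iu_i(c)|^2\le C\|u\|_L^2,\qquad
\sum_c\frac{|p_c-p_{Q(c)}|^2}{\bar\nu_c}+[p]^2\le C\|p\|_B^2 . \tag{3.2}
$$

*Proof.* We express each difference as a sum along a path of bounded length. Every pair and every face is used by a bounded number of paths, so it suffices to check the weights along them.

The $i$-faces of $Q$ are connected by pairs with midpoints in the interior of $Q$. These pairs have weight $\nu_Q$. If $Q$ contains a wall node, it has a side on the wall. Then either one of its $i$-faces lies on the wall, or one is paired with an exterior face with weight $\nu_Q$. This proves the part of (3.1) that involves wall nodes.

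For an interior node $v$, let $Q_v$ be a block of largest viscosity containing $v$.

*Class (H).* Let $U_i(v)$ be the velocity on an $i$-face in the midplane of $Q_v$. Two blocks $Q\sim Q'$ either share an $i$-face or contain a pair of $i$-faces whose midpoint lies only in these two blocks. Such a pair has weight at least $\min(\nu_Q,\nu_{Q'})$.

By (H), each $Q\ni v$ is joined to $Q_v$ through blocks that contain $v$ and have viscosity at least $\nu_Q$. This proves (3.1).

A harmonic mean of at most four numbers is at most four times their minimum. Hence $P_f$ is at most $C$ times the larger viscosity of the two cells adjoining $f$. Paths of cells within one block, or within two adjacent blocks, now give (3.2).

*Class (A).* Every pair with midpoint in $Q$ has weight at least $\nu_Q/4$. Of the $2^{d-1}$ $i$-faces that contain $v$, exactly one lies in a given block $Q\ni v$. Call it $f_Q$, and let $U_i(v)$ be the velocity on $f_{Q_v}$.

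Since $d\le3$, the faces $f_Q$ and $f_{Q_v}$ are joined by at most two pairs of $i$-faces containing $v$. Each of these pairs has its midpoint in $Q$ or $Q_v$. This proves (3.1).

For a cell $c\subset Q$, let $\nu^{(j)}$ be the viscosity of the other block that adjoins $c$ in direction $\pm e_j$. Put $\nu^{(j)}=0$ if there is no such block. Let $\bar\nu_c$ be the maximum of $\nu_Q$ and the second largest of $\nu^{(1)},\dots,\nu^{(d)}$.

Move from $c$ to the central cell, taking first the direction with the largest $\nu^{(j)}$. Every face crossed has $P_f\le C\bar\nu_c$. Along the straight path between the centers of $Q\sim Q'$, we have $P_f\le C\max(\nu_Q,\nu_{Q'})$. This proves the pressure estimate in (3.2).

The velocity estimate is immediate when $\bar\nu_c=\nu_Q$. Otherwise some $j\ne i$ has $\nu^{(j)}\ge\bar\nu_c$. Join the two $i$-faces of $c$ by three pairs that pass through the adjoining cell in that direction. All three have weight at least $\nu^{(j)}/4$. ∎

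The two lemmas give the splitting.

**Theorem 3.3.** *Assume (A) or (H). For every integer $s\ge1$, one can form in $O(N)$ operations a matrix $E^{(s)}$ with at most $CN/s$ nonzero entries such that*
$$
|u^T(E-E^{(s)})p|\le Cs\,\|u\|_L\|p\|_B\qquad\text{for all }u,p. \tag{3.3}
$$
*Moreover, $E^{(s)}=0$ for $s\ge n$.*

*Proof.* Put $\bar p_c=p_{Q(c)}$. Summation by parts and (3.2) give
$$
|u^TE(p-\bar p)|\le\sum_{i,c}|\partial_iu_i(c)|\,|p_c-\bar p_c|\le C\|u\|_L\|p\|_B .
$$
The sum $u^TE\bar p$ involves only faces on common sides of blocks. On each side normal to $e_i$, replace $u_f$ by the value of $U_i$ at the lowest node of that side. The face and the node lie in both blocks, so (3.1) and the bound for $[p]$ control the error. Thus
$$
\Big|u^TEp-b^{d-1}\sum_{i,y}\Lambda^i_y(U_i,p)\Big|\le C\|u\|_L\|p\|_B .
$$

Define
$$
u^TE^{(s)}p=b^{d-1}\sum_{i,y}\Lambda^i_{y(s)}(U_i,p).
$$
By (3.1), $[U_i]\le C\|u\|_L$, so Lemma 3.1 proves (3.3).

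A row sum with $y_j=0$ vanishes because its nodes lie on the wall. For each $i$, at most $n^{d-1}/s$ rows remain, each with at most $2n$ entries. None remains when $s\ge n$. ∎

The theorem already gives a contrast-independent rate for the iteration of [2].

**Corollary 3.4.** *Assume (A) or (H), and let $M=L$. Then*
$$
2B\preceq E^TM^{-1}E\preceq Cl^2B .
$$
*The GSTS iteration with a suitable multiple of $B$, with $\omega_2=0$, and with suitable $\omega_1=\tau$ has semi-convergence factor at most $1-c/l$.*

*Proof.* The lower bound follows from $L\preceq2P$, and the upper bound from (3.3) with $s=n$. With these parameters, GSTS is the parameterized Uzawa method. Its optimal factor is $(\sqrt\mu-1)/(\sqrt\mu+1)$, where $\mu$ is the ratio of the extreme nonzero eigenvalues of $B^\dagger E^TM^{-1}E$ [17]. ∎

The condition in (H) cannot be dropped from Theorem 3.3. Take a planar checkerboard of blocks with viscosities $1$ and $\chi$. Let $u=1$ on the $1$-faces of one interior block of viscosity $\chi$, and $u=0$ elsewhere. Let $p$ be the indicator of the block to its right. Then $u^TEp=2$ and $\|u\|_L\le C$, while $\|p\|_B\le C\chi^{-1/2}$.

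## 4. The multilevel method with $M$ in Laplacian form

The construction is algebraic. Let $X$ be doubly dominant of order $N$, let $K$ be skew-symmetric, and let both have $O(N)$ nonzero entries.

We call $K$ *compressible relative to $X$* if the following holds for a constant $C_0\ge1$. For every integer $s\ge1$, one can form in $O(N)$ operations a skew-symmetric matrix $K^{(s)}$ such that
$$
\operatorname{nnz}(K^{(s)})\le C_0N/s,\qquad |x^T(K-K^{(s)})y|\le C_0s\|x\|_X\|y\|_X, \tag{4.1}
$$
and $K^{(s)}=0$ for $s\ge\sqrt N$. Constants in this section may depend on $C_0$, and we may assume that $N$ is large.

### 4.1. The sequence of splittings

Put $R=\lceil\exp\sqrt{\log N\log\log N}\rceil$. Let $K_0=K$ and $K_k=K^{(R^k)}$ for $k\ge1$. Let $k_*$ be the first index with $R^{k_*}\ge\sqrt N$.

Choose nested index sets $\Gamma_0\supset\dots\supset\Gamma_{k_*}=\emptyset$ such that $\Gamma_0$ contains all indices, $K_k$ is supported on $\Gamma_k\times\Gamma_k$, and
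$$
|\Gamma_k|=\lceil4C_0N/R^k\rceil\qquad(0<k<k_*).
$$
By (4.1), this can be done by starting from the smallest set.

Set $X_0=X$. Given $X_k$ on $\Gamma_k$, with symmetric part $H_k$, define
$$
Y_k=X_k+(2R-1)H_k,\qquad \mathcal A_k=X_k+K_k,\qquad \mathcal C_k=Y_k+K_{k+1}.
$$
The matrix $Y_k$ is doubly dominant. If $k+1<k_*$, put $S_k=\operatorname{Sc}(Y_k,\Gamma_{k+1})$ and compute $X_{k+1}\approx_{1/4}S_k$ by Lemma 2.3. On level $k$ we use the splitting $\mathcal A_k=\mathcal C_k-\mathcal D_k$, where
$$
\mathcal D_k=(2R-1)H_k-(K_k-K_{k+1}).
$$

**Lemma 4.1.** *In the operator norm induced by $H_k$,*
$$
\|H_k^{-1}\mathcal D_k\|\le CR,\qquad \|\mathcal C_k^{-1}\mathcal A_k\|\le C,\qquad \|\mathcal A_k^{-1}\mathcal C_k\|\le CR .
$$

*Proof.* We claim that every $x$ on $\Gamma_k$ has an extension $\bar x$ to $\Gamma_0$ with
$$
\|\bar x\|_X^2\le R^{-k}\|x\|_{H_k}^2 . \tag{4.2}
$$
Indeed, the $Y_k$-harmonic extension of a vector $x$ on $\Gamma_{k+1}$ satisfies
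$$
2R\|\hat x\|_{H_k}^2=\|x\|_{S_k}^2\le\tfrac43\|x\|_{H_{k+1}}^2 ,
$$
and (4.2) follows by induction.

The matrix $K_k-K_{k+1}$ is supported on $\Gamma_k$. Applying (4.1) to the extensions therefore gives
$$
|x^T(K_k-K_{k+1})y|\le2C_0R\,\|x\|_{H_k}\|y\|_{H_k}.
$$
This proves the first estimate.

The symmetric parts of $\mathcal A_k$ and $\mathcal C_k$ are $H_k$ and $2RH_k$. Hence $\|\mathcal A_k^{-1}H_k\|\le1$ and $\|\mathcal C_k^{-1}H_k\|\le1/(2R)$. The other two estimates follow from
$$
\mathcal C_k^{-1}\mathcal A_k=I-\mathcal C_k^{-1}\mathcal D_k,\qquad \mathcal A_k^{-1}\mathcal C_k=I+\mathcal A_k^{-1}\mathcal D_k . \qquad∎
$$

### 4.2. The cost of the recursion

Let $\kappa\ge2$ be a known bound for the condition number of $H_0$. Let $W_k$ be the cost of a $\frac1{12}$-solve with $\mathcal A_k$ or $\mathcal A_k^T$, and put $W_{k_*}=0$.

**Lemma 4.2.** *If the calls to Lemmas 2.2 and 2.3 succeed, then*
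$$
W_k\le CR\log^2N\,\big(W_{k+1}+NR^{-k}\log^{O(1)}(N\kappa)\big).
$$

*Proof.* All estimates above also hold for the transposed matrices, so we treat $\mathcal A_k$ only.

*Step 1: the nonrecursive solves.* Put $F=\Gamma_k\setminus\Gamma_{k+1}$. We use Lemma 2.2(a) for $H_k$, for $(Y_k)_{FF}$ and for its transpose.

Scale so that $\lambda_{\min}(H_0)=1$. By (4.2), $H_k\succeq I$. The diagonal entries grow by at most a factor $5R/2$ from one level to the next. Also, (4.1) and $K_{k_*}=0$ give $\|K_k\|_2\le N^{O(1)}\kappa$. Thus all matrices and inverses used on level $k$ have Euclidean norm $(N\kappa)^{O(1)}$.

We perform these solves with accuracy $(N\kappa)^{-a}$, for a sufficiently large constant $a$. Their errors are then below the tolerances in Steps 2 and 3. Each such solve, and each sparse product, costs $NR^{-k}\log^{O(1)}(N\kappa)$ operations.

*Step 2: solving with $\mathcal C_k$.* If $k+1=k_*$, then $\mathcal C_k=Y_k$ and Step 1 applies. Otherwise, $K_{k+1}$ vanishes in the rows and columns of $F$. Eliminating $F$ requires only solves with $(Y_k)_{FF}$, and it leaves the matrix $\Sigma=S_k+K_{k+1}$.

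We solve with $\Sigma$ by iterative refinement, using $\mathcal A_{k+1}$ as preconditioner. A product with $\Sigma$ needs one solve with $(Y_k)_{FF}$. For an error $e$, the exact correction $z=\mathcal A_{k+1}^{-1}\Sigma e$ satisfies
$$
\tfrac34\|e-z\|_{S_k}^2\le(e-z)^T(X_{k+1}-S_k)e\le\tfrac14\|e-z\|_{S_k}\|e\|_{S_k}.
$$
If $z$ is replaced by the result of a $\frac1{12}$-solve, the error is multiplied by at most
$$
\tfrac13+\tfrac1{12}\sqrt{\tfrac53}\cdot\tfrac43<\tfrac12 .
$$

Back substitution extends the error harmonically, so it turns the $S_k$-norm into the $Y_k$-norm. For the full solution $x$, let $\hat x$ be the harmonic extension of its restriction to $\Gamma_{k+1}$. Then $\|\hat x\|_{Y_k}^2=x^TY_k\hat x$, and Lemma 2.1 gives $\|\hat x\|_{Y_k}\le CN\|x\|_{Y_k}$. Hence $O(\log N)$ refinement steps yield an $N^{-4}$-solve with $\mathcal C_k$.

*Step 3: solving with $\mathcal A_k$.* Put $Z=\mathcal C_k^{-1}\mathcal A_k$. Its adjoint in the $H_k$ inner product is
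$$
Z^\sharp=I-H_k^{-1}\mathcal D_k^T\mathcal C_k^{-T}H_k .
$$
By Lemma 4.1, the spectrum of $G=Z^\sharp Z$ lies in $[cR^{-2},C]$. If $\mathcal A_kx_*=r$, then
$$
G(x_*-x)=Z^\sharp\mathcal C_k^{-1}(r-\mathcal A_kx).
$$
This expression needs one solve with each of $\mathcal C_k$, $\mathcal C_k^T$ and $H_k$.

Since $\|\mathcal C_k^{-T}H_k\|\le1/(2R)$ and $\|H_k^{-1}\mathcal D_k^T\|\le CR$, Steps 1 and 2 evaluate it with error at most $CN^{-4}\|x_*-x\|_{H_k}$. Lemma 2.4 therefore applies and requires $O(R\log R)$ evaluations. Each makes $O(\log N)$ recursive and nonrecursive solves. ∎

Solving the recurrence gives the general result.

**Theorem 4.3.** *Let $X$ be doubly dominant of order $N$, and let $K$ be compressible relative to $X$, both with $O(N)$ nonzero entries. With high probability, an $\varepsilon$-solve with $X+K$ takes*
$$
N\exp\!\big(O(\sqrt{\log N\log\log N})\big)\log^{O(1)}(\kappa/\varepsilon)
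$$
*operations, including the construction of all levels.*

*Proof.* In Lemma 4.2, the factor $R$ in the number of calls cancels the factor $1/R$ in the size of the next level. Therefore
$$
W_0\le NR\log^{O(1)}(N\kappa)\sum_{k<k_*}(C\log^2N)^{k+1}.
$$
Since $k_*=O(\sqrt{\log N/\log\log N})$, this has the stated form. Iterative refinement contributes a factor $O(\log(1/\varepsilon))$. By Lemma 2.3, the construction costs $N\log^{O(1)}(N\kappa)$.

Every randomized call concerns a matrix of order at least $c\sqrt N$. We may assume $\log(\kappa/\varepsilon)\le N$, since Gaussian elimination otherwise meets the bound. There are then $N^{O(1)}$ calls, and a union bound applies. ∎

We return to the singular system.

**Theorem 4.4.** *Let $d\in\{2,3\}$, assume (A) or (H), and let $M=L+T$ with a wind satisfying (2.1). For every $g$ in the range of $\mathcal A$, a vector $\tilde x$ with*
$$
\|\tilde x-\mathcal A^\dagger g\|_2\le\varepsilon\|\mathcal A^\dagger g\|_2 \tag{4.3}
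$$
*can be computed, with high probability, in $N^{1+o(1)}\log^{O(1)}(\chi/\varepsilon)$ operations. The bound is uniform in the viscosity pattern and the wind.*

*Proof.* To apply $\mathcal B^\dagger$ to a residual, delete one pressure unknown and its equation, solve the resulting nonsingular system, and subtract the mean pressure. After this deletion the matrix is $X+K$, with
$$
X=\begin{pmatrix}M&0\\0&B\end{pmatrix},\qquad K=\begin{pmatrix}0&E\\-E^T&0\end{pmatrix}.
$$
The matrix $X$ is doubly dominant, and $\|u\|_M=\|u\|_L$. Replacing $E$ by $E^{(s)}$ and using Theorem 3.3 shows that $K$ is compressible relative to $X$.

The eigenvalues of the symmetric part of $X$ lie between $(N\chi)^{-C}$ and $(N\chi)^C$. Theorem 4.3 therefore applies $\mathcal B^\dagger$ with any fixed relative accuracy in $\|\cdot\|_{\mathcal B}$, at the stated cost.

By Lemma 2.5, this accuracy can be chosen so that each step of Method 1.1 multiplies the error by at most $3/4$. Starting from zero, $O(\log(N\chi/\varepsilon))$ steps give (4.3). ∎

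## 5. The multilevel method with $M$ in stress form

In this section $d=3$ and (H) holds. The matrices $L_\sigma$ and $L$ are not uniformly equivalent, because a very viscous inclusion can rotate with little strain energy. We therefore introduce rotations as additional unknowns, in the manner of the fictitious space method [18].

For each face $f$ in the cavity, let $x_f$ be its center. Choose a node $v_f$ that belongs to every block containing $f$, and choose it on the wall if $f$ lies on the wall.

Let $z=(t,\Omega)$, where $t$ is a velocity vector and $\Omega(v)$ is a skew-symmetric $3\times3$ matrix at each node, equal to zero on the wall. Define
$$
(Jz)_f=t_f+\frac1l\big(\Omega(v_f)x_f\big)_i\quad\text{on $i$-faces},\qquad
\|z\|_{\hat L}^2=\|t\|_L^2+\sum_{i<j}[\Omega_{ij}]^2 .
$$
The matrix $\hat L$ is symmetric and doubly dominant, with $O(N)$ nonzero entries.

**Lemma 5.1.** *We have $\|Jz\|_{L_\sigma}\le C\|z\|_{\hat L}$. Every $u$ can be written as $u=Jz$ with $\|z\|_{\hat L}\le Cl\|u\|_{L_\sigma}$.*

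*Proof.* Consider a term of $L$ or $L_\sigma$ located at a point $x$. Its viscosity is at most $4\nu_Q$ for every block $Q\ni x$. These blocks share a node $v$, which we take on the wall if $x$ is on the wall. Every face in the term lies in one of these blocks, unless it is outside the cavity, in which case $x$ is on the wall.

For the first estimate, subtract the rigid motion $\xi\mapsto\Omega(v)\xi/l$, which has zero strain. The remaining value on a face in the cavity is $t_f+O(|\Omega(v_f)-\Omega(v)|)$. On an exterior face it is zero. Summing over the terms and using $L_\sigma\preceq2L$ proves the estimate.

For the second assertion we need two facts about zero strain.

*One block.* Suppose that the terms of (2.2) in the interior of a block vanish, and place the origin at its center. Then $u_i$ is independent of $\xi_i$, and each other coordinate takes two values. Thus
$$
u_1=a_1+A_{12}\xi_2+A_{13}\xi_3+\gamma_1\xi_2\xi_3,
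$$
and similarly for $u_2,u_3$. The shear terms give $A_{ij}+A_{ji}\pm(\gamma_i+\gamma_j)/2=0$. Hence all $\gamma_i$ vanish, and $u=a+A\xi$ is a rigid motion on the block.

*One side.* Suppose that $u$ is rigid on a block and zero across one of its sides, including on the side itself. Suppose also that the shear terms in the interior of that side vanish. Place the origin at the center of the side, with normal $e_1$. The four normal velocities give $a_1=A_{12}=A_{13}=0$. The shear terms then give $a_2\pm A_{23}/2=0$ and $a_3\pm A_{32}/2=0$. So the motion is zero.

It follows that zero strain forces a single rigid motion on adjacent blocks, and the zero motion on a block at the wall.

For an interior node $v$, let $m_v=a_v+A_v\xi$ be the least-squares rigid fit to $u$ on $Q_v$. On the wall, put $m_v=0$. We claim that
$$
\sum_Q\nu_Q\Big(\sum_{v\in Q}\sum_{f\subset Q}|u_f-m_v(f)|^2+\sum_{v,v'\in Q}|A_v-A_{v'}|^2\Big)\le C\|u\|_{L_\sigma}^2 . \tag{5.1}
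$$
For an interior node $v\in Q$, use the chain from $Q$ to $Q_v$ supplied by (H). For a wall node, use $Q$ and its side on the wall. The strain terms in the interiors of these blocks and sides have weight at least $\nu_Q$. When they vanish, so does $u-m_v$ on $Q$.

Up to translation there are finitely many configurations. Equivalence of norms in finite dimensions therefore bounds the first sum in (5.1). The second sum is bounded by a multiple of the first, because a rigid motion is determined by its values on the faces of a block.

Set $\Omega(v)=lA_v$, and define $t$ by $Jz=u$. Then $[\Omega_{ij}]\le Cl\|u\|_{L_\sigma}$. For a pair of $i$-faces, with $v$ as in the first paragraph,
$$
t_f-(a_v)_i=u_f-m_v(f)+\big((A_v-A_{v_f})x_f\big)_i .
$$
On an exterior face, the left side is zero. Since $|x_f|\le Cl$, estimate (5.1) gives $\|t\|_L\le Cl\|u\|_{L_\sigma}$. ∎

**Lemma 5.2.** *Theorem 3.3 remains valid with $(L,E)$ replaced by $(\hat L,J^TE)$.*

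*Proof.* The part involving $t$ is Theorem 3.3. The rest of $z^TJ^TEp$ consists of six sums
$$
\sum_{i\text{-faces }f}\theta_f\,\Omega_{ik}(v_f)\,(Ep)_f,\qquad \theta_f=(x_f)_k/l,\quad k\ne i.
$$
Here $0\le\theta_f\le1$, and $\theta_f$ is constant along lines in direction $i$. The difference of $\theta_f\Omega_{ik}(v_f)$ across a cell is thus bounded by the oscillation of $\Omega_{ik}$ on its block.

As in the proof of Theorem 3.3, replace $p$ by $\bar p$, and then replace $v_f$ by the lowest node of the side containing $f$. The error is at most $C[\Omega_{ik}]\|p\|_B$. The result is
$$
\sum_y\Theta_y\Lambda_y^i(\Omega_{ik},p),
$$
where $\Theta_y\in[0,4]$ is the sum of $\theta_f$ over a cross-section of row $y$.

By Lemma 3.1, replacing $\Lambda^i_y$ by $\Lambda^i_{y(s)}$ costs at most $Cs[\Omega_{ik}]\|p\|_B$. The nonzero entries are counted as before. ∎

**Theorem 5.3.** *Let $d=3$, assume (H), and let $M=L_\sigma$. For every $g$ in the range of $\mathcal A$, a vector satisfying (4.3) can be computed, with high probability, in $N^{4/3+o(1)}\log^{O(1)}(\chi/\varepsilon)$ operations.*

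*Proof.* By Lemma 2.5, it suffices to apply $\mathcal B^\dagger$ at this cost. Delete one pressure unknown and eliminate the others. This leaves a system with the first of the matrices
$$
G=L_\sigma+EB^{-1}E^T,\qquad \hat G=\hat L+J^TEB^{-1}E^TJ .
$$
Both estimates of Lemma 5.1 hold for $(G,\hat G)$, because the added terms agree when $u=Jz$. Moreover,
$$
u^T(J\hat G^{-1}J^T)^{-1}u=\min_{Jz=u}\|z\|_{\hat G}^2 .
$$
Therefore $J\hat G^{-1}J^TG$ has spectrum in $[cl^{-2},C]$. It is self-adjoint in the $G$ inner product.

The vector $\hat G^{-1}r$ is the first block of the solution of
$$
\begin{pmatrix}\hat L&J^TE\\-E^TJ&B\end{pmatrix}\begin{pmatrix}z\\p\end{pmatrix}=\begin{pmatrix}r\\0\end{pmatrix}.
$$
By Lemma 5.2 and Theorem 4.3, it can be computed with accuracy $(N\chi)^{-a}$, for any fixed $a$, in $N^{1+o(1)}\log^{O(1)}(2\chi)$ operations. A product with $G$ needs one solve with $B$, which Lemma 2.2(a) provides.

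All matrices and inverses involved have norm $(N\chi)^{O(1)}$. A sufficiently large $a$ thus meets the tolerance of Lemma 2.4. That lemma and iterative refinement require $l\log^{O(1)}(N\chi/\varepsilon)$ evaluations. Since $l\le N^{1/3}$, the theorem follows. ∎

## 6. Conclusion

We measured the skew-Hermitian part of the MAC system against the viscous matrix and the singular matrix $E^TP^{-1}E$. For viscosities of class (A) or (H), it splits into a sparse part and a part of controlled norm, with constants independent of the pattern and the contrast. Repeating the splitting solves the Laplacian form in almost linear time, also with winds satisfying (2.1).

For the stress form, which is the usual physical model of variable viscosity, we have not obtained an almost linear bound. We do not know whether the exponent $4/3$ can be lowered. Harmonic averaging with checkerboard contacts also remains open. Finally, the bounds are asymptotic and assume exact arithmetic. No numerical experiments were performed, so the practical efficiency of the method is untested.
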